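# The Logarithmic Threshold for Multi-vector Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-vector retrieval represents queries and documents as sets of vectors and compares them by the Chamfer distance. Known indices with multiplicative guarantees either assume low intrinsic dimension or enumerate every assignment of query vectors to document vectors. We determine how large the sets can be before efficient worst-case search becomes impossible.

For $n$ documents of at most $m$ vectors and queries of $l\le m$ vectors, let $B=l\log(em/l)$.

- We give a $(7+\epsilon)$-approximate index of size $(2^Bn)^{O(1)}$ whose query time is polylogarithmic in $n$. It works for every dataset in every dimension. In particular, sets of $O(\log n)$ vectors can be searched in polynomial space.
- Under the Strong Exponential Time Hypothesis, this range is optimal: no approximation is possible when $B=\omega(\log n)$. A constant loss is also necessary, since factor $3-\epsilon$ in $\ell_1$ is impossible for sets of $\gamma\log n$ vectors, for every $\gamma>0$.
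- Beyond the threshold, bounded asymmetry and congestion give a polylogarithmic approximation, again with no assumption on dimension.

## 1. Introduction

A nearest neighbor index preprocesses a dataset $P$ of $n$ documents so that a document close to a query $q$ can be found without scanning $P$. When documents are single vectors in $\ell_1$ or $\ell_2$, polynomial space suffices for a $(1+\epsilon)$-approximation in time polynomial in the dimension and $\log n$ (Kushilevitz et al., 2000). No assumption on the data is needed.

In multi-vector retrieval, a document has up to $m$ vectors and a query has $l$. The Chamfer distance charges each query vector its distance to the closest document vector. An index must therefore handle an unknown assignment of query vectors to document vectors, which differs from one document to the next. Existing approaches deal with this as follows:

- **Graph indices.** Gollapudi et al. (2025) model Chamfer as a $k$-quasimetric and analyze greedy search on $\alpha$-reachable graphs. Their bound for $(1+\epsilon)$-approximate search grows as $(4\alpha)^x$. Here $x$ is the doubling dimension of the dataset, $\alpha\approx(k^2+\beta k)/\epsilon$, and $\beta$ measures the asymmetry of the query. For high-dimensional data, $x$ can be of order $\log n$, and the bound is then no better than a scan. Later graph systems emphasize empirical performance (Tian et al., 2026; Gowda et al., 2026).
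- **Single-vector encodings.** MUVERA (Dhulipala et al., 2024) approximates Chamfer similarity by an inner product, with additive error. Such encodings are subject to strong dimension lower bounds (Jayaram, 2026; Jayaram et al., 2026).
- **Enumeration.** One can store all $m^l$ ordered $l$-tuples of each document in a single-vector index. This gives factor $1+\epsilon$, but for $l=m=\Theta(\log n)$ it takes space $n^{\Theta(\log\log n)}$.
- **Hashing for related metrics.** For the earth mover's distance, Jayaram et al. (2024) obtain factor $\tilde O(\log m)$. Farach-Colton & Indyk (1999) treat the Hausdorff metric. Neither result applies to Chamfer, which can vanish when both metrics are large.

Gollapudi et al. ask for multi-vector search with provable guarantees. We study the worst-case form of their question:

*For which set sizes is efficient multi-vector search possible with no assumptions on the data?*

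**Our Results:** For constant-factor approximation, the answer is governed by $B=l\log(em/l)$.

1. **An index for arbitrary data.** We obtain factor $7+\epsilon$ with space $(2^Bn)^{O(1)}$ and query time polylogarithmic in $n$ (Theorem 3.5). Since $B\le 2m$, the factorial cost of enumeration becomes single-exponential. The doubling dimension, $k$ and $\beta$ do not appear. The same index handles the earth mover's distance.
2. **Matching limits.** The range $B=O(\log n)$ cannot be enlarged (Theorem 3.6). Within it, the factor cannot be brought below $3$ in $\ell_1$, or $\sqrt3$ in $\ell_2$ (Theorem 3.7). Both statements are conditional on SETH.
3. **Larger sets.** For any $m$, a query with constant asymmetry and congestion admits a polylogarithmic approximation in space $n^{1+\delta}$ and time $n^\delta$ (Theorem 3.8).

We use several earlier ideas:

- **For the index.** Separating vectors that are well represented in a sample of the dataset from those that are not is central to Jayaram et al. (2024). Andoni et al. (2025) turn communication protocols into data structures for partial match. We also use multiplicative weights (Arora et al., 2012) and the sampling scheme of Li & El Gamal (2018). The new ingredient is a protocol that describes an unordered query in $O(B+\log n)$ bits.
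- **For the other results.** Theorem 3.6 is a blockwise form of the standard hardness of subset queries (Williams, 2005; Abboud et al., 2017). Theorem 3.7 starts from Rubinstein (2018) and compresses documents using the $1$ versus $3$ gap of set containment, a gap also exploited by Cohen-Addad et al. (2022). Theorem 3.8 reduces a sum to a maximum, in the spirit of Andoni et al. (2009).

## 2. Preliminaries

Vectors lie in $\{0,\dots,\Phi\}^d$, and $\|\cdot\|$ is the $\ell_1$ or $\ell_2$ norm. A document is a nonempty multiset of at most $m$ vectors. A query is a multiset of $l\le m$ vectors. Logarithms are base two. The quantity $B=l\log(em/l)$ increases with $l$, so $\max\{l,\log m\}\le B\le2m$.

We work in the real RAM model. An index must succeed on each fixed query with probability at least $9/10$. The Strong Exponential Time Hypothesis (SETH) is assumed for randomized algorithms, and only in the lower bounds.

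**Definition 2.1 (Chamfer distance and congestion).** The Chamfer distance is
$$C(q,p)=\sum_{x\in q}\operatorname{dist}(x,p),\qquad \operatorname{dist}(x,p)=\min_{y\in p}\|x-y\|.$$
A map $\sigma:q\to p$ has *congestion* at most $\kappa$ if no element of $p$ has more than $\kappa$ preimages. Let $C_\kappa(q,p)$ be the minimum of $\sum_x\|x-\sigma(x)\|$ over such maps, or $\infty$ if there are none. For sets of equal size, $W=C_1$ is the earth mover's distance.

**Definition 2.2 (Admissible distance).** A polynomial-time computable function $D$ is *admissible* if, for all queries $q,q'$ and documents $p$,
$$C(q,p)\le D(q,p)\le W(q,q')+D(q',p).$$

Composing an assignment with a matching shows that $C$ and every $C_\kappa$ are admissible.

**Review of two tools.** The following lemmas are known. Short proofs appear in Appendix A.

**Lemma 2.3 (Distance sketches; Kushilevitz et al., 2000).** *For $\epsilon\in(0,1]$ there is an integer $L=O(\epsilon^{-2})$ with the following property. For each $\rho>0$ and integer $b\ge1$, there is a random map $g:\mathbb R^d\to\{0,1\}^{Lb}$, computable in time $O(Lbd)$, and a Hamming threshold relation $\approx$ such that:*

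1. *if $\|x-y\|\le\rho$, then $\Pr[g(x)\approx g(y)]\ge1-4^{-b}$;*
2. *if $\|x-y\|\ge(1+\epsilon)\rho$, then $\Pr[g(x)\approx g(y)]\le4^{-b}$.*

**Lemma 2.4 (Low-rank sampling; Li & El Gamal, 2018).** *Let $\lambda$ be positive weights of total at most $1$ on a finite set. Draw independent rate-one exponentials $E_u$, and rank the elements by increasing $E_u/\lambda(u)$. For any distribution $\nu$, the element $U=\arg\min_u E_u/\nu(u)$ has law $\nu$, and*
$$\mathbb E\log\operatorname{rank}(U)\le\mathbb E\log\big(1+\nu(U)/\lambda(U)\big).$$

The ranking does not depend on $\nu$, so it can be fixed before the query is known.

## 3. Main Theoretical Results

Our index rounds $q$ to a nearby multiset $\hat q$ whose answer was computed in advance. It rounds a few vectors at a time, with a tolerance that depends on how many remain. Fix $\epsilon\in(0,1/5]$.

**Definition 3.1 (Schedule).** A *schedule* is a sequence $\rho_1\ge\dots\ge\rho_l>0$. It *fits* a query $q$ and document $a$ if, for each $t$, any $t$ vectors of $q$ include at least $\epsilon t$ vectors $x$ with $\operatorname{dist}(x,a)\le\rho_t$.

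There is a family of schedules small enough to try exhaustively.

**Lemma 3.2 (Few schedules suffice).** *There is an explicit family of $(l/\epsilon)^{O(1/\epsilon)}\log(2d\Phi)$ schedules such that every pair $(q,a)$ is fitted by a member with $\sum_t\rho_t\le(1+6\epsilon)C(q,a)+\epsilon$.*

For each schedule, Section 5.1 defines an infinite random *rounding tree* that depends only on $P$. The query walks down it by sending messages, and each leaf is labeled by a multiset $\hat q$. We first bound the length and accuracy of this walk.

**Lemma 3.3 (Convergence of the walk).** *Suppose the schedule fits $(q,a)$ for some $a\in P$. Then the walk reaches a leaf after at most $\frac4\epsilon\big(\log n+l\log\frac{24}\epsilon\big)$ steps in expectation. The leaf satisfies $W(q,\hat q)\le3(1+\epsilon)\sum_t\rho_t$.*

A node has $\operatorname{poly}(m)$ children, so this depth bound alone would not improve on enumeration. The next lemma shows that a much smaller part of the tree suffices.

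**Lemma 3.4 (Size bound).** *For some $\Lambda=O(\epsilon^{-3}\log(1/\epsilon)(B+\log n))$, the rounding tree has a query-independent subtree of depth at most $\Lambda$ with at most $6\cdot2^\Lambda$ nodes. Under the hypothesis of Lemma 3.3, the walk stays in this subtree with probability at least $1/2$.*

Two effects explain the saving. First, the query is unordered. With $t$ vectors left, naming one of them among $m$ common locations costs about $\log(m/t)$ bits, and these costs sum to at most $B$. Second, a vector in a rare location costs $b$ extra bits, but if $a$ has a vector nearby, it also gives about $b$ bits of evidence for $a$. At most $\log n$ bits of net evidence can accumulate.

Combining the lemmas gives our main theorem.

**Theorem 3.5 (Worst-case multi-vector search).** *Fix $\epsilon>0$ and an admissible distance $D$, such as Chamfer. Every dataset has a $(7+\epsilon)$-approximate nearest neighbor index for $D$ with space and preprocessing time*
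$$(2^Bn)^{O_\epsilon(1)}\cdot\operatorname{poly}(d,\log\Phi)$$
*and query time $\operatorname{poly}(m,d,\log n,\log\Phi)$.*

Call an index *efficient* if it has polynomial preprocessing time and query time $n^{1-\delta}\operatorname{poly}(m,d,\log\Phi)$ for some $\delta>0$. Theorem 3.5 gives an efficient index whenever $B=O(\log n)$. This is the threshold.

**Theorem 3.6 (The range is optimal).** *Assume SETH. If $l\le m=n^{o(1)}$ and $B=\omega(\log n)$, then no efficient Chamfer index has a finite approximation factor, even for $d=1$.*

Enumeration gives factor $1+\epsilon$ when $l\log m=O(\log n)$. That accuracy cannot be extended up to the threshold.

**Theorem 3.7 (A constant loss is necessary).** *Assume SETH, fix $\gamma,\epsilon>0$, and let $l=m=\lfloor\gamma\log n\rfloor$. No efficient Chamfer index has factor $3-\epsilon$ in $\ell_1$ or $\sqrt3-\epsilon$ in $\ell_2$, even for vectors in $\{0,1\}^d$ with $d\le\log n$.*

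Above the threshold, some assumption is needed. Gollapudi et al. use the asymmetry $\beta=C(a,q)/C(q,a)$, where $a$ is the nearest neighbor of $q$. Their proof that Chamfer is a $k$-quasimetric bounds the congestion of a nearest-vector map. Asymmetry and congestion turn out to suffice without any doubling assumption.

**Theorem 3.8 (Beyond the threshold).** *Fix $\delta>0$ and let $1\le\kappa\le m$. There is an index with polynomial preprocessing, space $n^{1+\delta}\operatorname{poly}(m,d,\log\Phi)$ and query time $n^\delta\operatorname{poly}(m,d,\log\Phi)$ that returns $p$ with*
$$C(q,p)+C(p,q)\le c\cdot\min_{a\in P}\big(C_\kappa(q,a)+C_\kappa(a,q)\big),\qquad c=(2\kappa)^{O_\delta(\log\log(4m\log n))}.$$
*In particular, if both nearest-vector maps between $q$ and its nearest neighbor have congestion at most $\kappa$, then $p$ is a $(1+\beta)c$-approximate nearest neighbor.*

## 4. Evaluation

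Our evaluation is analytical, and we report no experiments. The table compares Chamfer guarantees at the threshold $l=m=\Theta(\log n)$, with $d$ and $\log\Phi$ polylogarithmic in $n$. Polylogarithmic factors are hidden.

| Method | Data parameters | Factor | Space | Query time |
|---|---|---|---|---|
| Linear scan | none | $1$ | $\tilde O(n)$ | $\tilde O(n)$ |
| Gollapudi et al. (2025) | $x,k,\beta$ | $1+\epsilon$ | $\tilde O(n(4\alpha)^x)$ | $\tilde O((4\alpha)^x)$ |
| Enumeration | none | $1+\epsilon$ | $n^{\Theta(\log\log n)}$ | $\tilde O(1)$ |
| Theorem 3.5 | none | $7+\epsilon$ | $n^{O(1)}$ | $\tilde O(1)$ |

This scaling is a natural one. In the experiments of Gollapudi et al., $l=32$, documents average between 18 and about 100 vectors, and $\log n$ is roughly 19 to 23. Our space exponent is large, however, so Theorem 3.5 is a complexity result and not a practical replacement for their index.

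## 5. Theoretical Analysis

Here we define the rounding tree and prove Lemmas 3.3 and 3.4 and Theorem 3.5. The remaining proofs are in the appendices.

### 5.1. The Rounding Tree

Fix a schedule, take $L$ from Lemma 2.3, and set
$$\eta=\epsilon/24,\qquad K=\log(1/\eta),\qquad b^*=\lceil\max\{\log m,\,4K/\epsilon\}\rceil,\qquad H=m2^{b^*}.$$

**Nodes.** A node has a state $(w,t,\hat q)$. Here $w$ is a distribution on $P$, $t$ counts the unrounded query vectors, and $\hat q$ is a multiset of size $l-t$. The root has uniform $w$ and $t=l$. Nodes with $t=0$ are leaves.

At an internal node, let $s=(1+\epsilon)\rho_t$. Let $\mu$ be the law of a uniform vector from a document drawn from $w$. Using fresh independent randomness, the node draws *centers* $z_1,\dots,z_H\sim\mu$ and sketches $g_1,\dots,g_{b^*}$. The sketch $g_b$ has parameters $\rho_t$ and $b$.

**Children.** A message changes the state through two operations:

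- *Rounding $j$ vectors to $z_h$* adds $j$ copies of $z_h$ to $\hat q$ and decreases $t$ by $j$.
- *Betting $b$ on a set $S$* multiplies the weight of each document that meets $S$ by $1+\eta2^b$, and then renormalizes $w$.

A node has one child for each message below, where $1\le j\le t$ and $\sigma\in\{0,1\}^{Lb}$.

| Message | Level $b$ | Effect |
|---|---|---|
| idle | none | none |
| (heavy, $h,j$), $h\le m$ | $1$ | round $j$ vectors to $z_h$ |
| (light, $h,j,\sigma$), $m<h\le H$ | $\lceil\log(h/m)\rceil$ | round $j$ vectors to $z_h$; bet $b$ on $S=\{y:\lVert y-z_h\rVert\le2s,\ g_b(y)\approx\sigma\}$ |
| (isolated, $\sigma$) | $b^*$ | bet $b$ on $S=\{y:g_b(y)\approx\sigma\}$ |

**The walk.** The query keeps the multiset $X$ of its $t$ unrounded vectors. It classifies each $x\in X$ as follows:

- $x$ is *heavy* if $\|x-z_h\|\le3s$ for some $h\le m$.
- Otherwise, $x$ is *light* if $\|x-z_h\|\le s$ for some $h\le H$. Necessarily $h>m$.
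- Otherwise, $x$ is *isolated*.

The *message of $x$* has the corresponding type. In it, $h$ is the first index witnessing the type, $j$ is the number of vectors of $X$ within $3s$ of $z_h$, and $\sigma=g_b(x)$.

In one step, the query picks $x\in X$ uniformly. If the message of $x$ has level $b$, the query sends it with probability $1/b$ and otherwise sends idle. After a heavy or light message, it deletes from $X$ all $j$ vectors within $3s$ of $z_h$.

The query does not know which of its vectors are close to $a$. The probability $1/b$ ensures that the others cannot consume too many bits.

### 5.2. Proof of Lemma 3.3

We first show that a bet increases the total weight only slightly. Put $S=\emptyset$ for heavy vectors.

**Lemma 5.1 (Bets are small).** *Fix the state and a vector $x$. Let $b$ and $S$ belong to the message of $x$, and let $w(S)$ be the weight of the documents meeting $S$. Over the centers and sketches, $\mathbb E[2^bw(S)]\le4$.*

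*Proof.* Documents have at most $m$ vectors, so $w(S)\le m\mu(S)$. Let $f$ and $f'$ be the $\mu$-measures of the closed balls around $x$ of radii $s$ and $3s$.

Condition on the centers, which determine the type of $x$ and $b$. A vector farther than $s$ from $x$ lies in $S$ with probability at most $4^{-b}$. If $x$ is light, then $S$ also lies within distance $3s$ of $x$. Averaging over the sketches therefore bounds $2^bm\mu(S)$ by
$$2^bmf+mf'\quad\text{if $x$ is light},\qquad Hf+m2^{-b^*}\le Hf+1\quad\text{if $x$ is isolated}.$$

Let $h^*$ be the first index of a center within $s$ of $x$, or $H$ if there is none. This is a truncated geometric variable, so $f\,\mathbb Eh^*\le1$. In both cases the first term is at most $2h^*f$, and so it contributes at most $2$.

A light vector is not heavy, an event of probability $(1-f')^m$. Hence the term $mf'$ contributes at most $mf'(1-f')^m\le1$. The remaining term contributes at most $1$. □

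We now prove Lemma 3.3 using the nonnegative potential
$$\Psi=\log\frac1{w(a)}+Kt.$$
Condition on the history up to arrival at an internal node. If the message of $x$ is sent, then $\log(1/w(a))$ changes by
$$\log\big(1+\eta2^bw(S)\big)-\mathbf 1[a\cap S\ne\emptyset]\,\log(1+\eta2^b).\tag{1}$$
By Lemma 5.1, the first term contributes at most $4\eta/\ln2\le\epsilon/4$ in expectation.

Call $x$ *good* if some $y\in a$ has $\|x-y\|\le\rho_t$. Since the schedule fits, $x$ is good with probability at least $\epsilon$. Fix a good $x$ and the centers.

If $x$ is light or isolated, then $y\in S$ with probability at least $3/4$. Indeed, the sketch accepts with this probability, and in the light case $\|y-z_h\|\le\rho_t+s\le2s$. Also, $\log(1+\eta2^b)\ge\max\{0,b-K\}$. Including the probability $1/b$ of sending, the expected amount subtracted in (1) is at least $\frac34(1-K/b)$. This bound also holds for heavy $x$, because then $b=1\le K$.

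The amount subtracted is never negative, so its overall expectation is at least $3\epsilon/4-K\,\mathbb E[1/b]$.

Let $\theta$ be the probability that the step rounds some vector. The quantity $\mathbb E[1/b]$ is the probability of a non-idle message, so it is at most $\theta+1/b^*$. The term $Kt$ falls by at least $K\theta$ in expectation. Therefore
$$\mathbb E[\Delta\Psi]\le\frac\epsilon4-\frac{3\epsilon}4+K\theta+\frac K{b^*}-K\theta\le-\frac\epsilon4.$$

Let $T$ be the number of steps. Summing over the first $N$ steps gives $\frac\epsilon4\mathbb E\min\{T,N\}\le\log n+Kl$. Letting $N\to\infty$ proves the bound on $\mathbb ET$.

Finally, suppose $j$ vectors are rounded when $t$ remain. Each moves by at most $3(1+\epsilon)\rho_t$, and $\rho_t\le\rho_{t'}$ for $t-j<t'\le t$. These index intervals partition $\{1,\dots,l\}$, which gives the bound on $W(q,\hat q)$. □

### 5.3. Proof of Lemma 3.4

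Give the messages at a node the weights
$$\lambda(\text{idle})=\tfrac14,\qquad \lambda(\text{heavy},h,j)=\frac{2^{-j}}{4m},$$
$$\lambda(\text{light},h,j,\sigma)=\frac{2^{-j-(L+2)b}}{4m},\qquad\lambda(\text{isolated},\sigma)=\frac{2^{-Lb^*}}4.$$
There are $m2^{b-1}$ light indices of level $b$, so each of the four types has total weight at most $1/4$.

Each node draws fresh exponentials and ranks its children as in Lemma 2.4. Given the centers, the sketches and $X$, the query can compute the distribution $\nu$ of its next message, which has support size at most $l+1$. It selects the message minimizing $E_u/\nu(u)$. By Lemma 2.4, this does not change the law of the walk.

Define the *length* of a node as the sum of $1+2\log\operatorname{rank}(u)$ over the messages $u$ on its path from the root. We keep the nodes of length at most $\Lambda$, which have depth at most $\Lambda$. Since $\sum_{i\ge1}1/(2i^2)<5/6$,
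$$\sum_{\text{nodes}}2^{-\text{length}}\le\sum_{i\ge0}(5/6)^i=6.$$
Hence at most $6\cdot2^\Lambda$ nodes are kept.

It remains to bound the length of the leaf reached. A heavy or light message $u$ with parameters $h,j$ can only come from the $j$ vectors within $3s$ of $z_h$. Thus $\nu(u)\le j/t\le2^j/t$, and
$$\log\big(1+\nu(u)/\lambda(u)\big)\le3+(L+2)b+2j+\log(m/t).$$
For an isolated message the left side is at most $3+Lb$. For idle it is at most $3$.

We sum these terms along the walk. Counting idle as level $0$, the expected level sent in each step is exactly $1$. The values $j$ sum to $l$. Each value of $t$ occurs in at most one rounding step, so the last terms sum to at most
$$\sum_{t=1}^l\log\frac mt=\log\frac{m^l}{l!}\le B.$$
By Lemma 2.4, the expected length of the leaf is at most
$$(2L+11)\,\mathbb ET+4l+2B.$$
Substitute the bound on $\mathbb ET$ from Lemma 3.3, and let $\Lambda$ be twice the result. Markov's inequality completes the proof. □

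### 5.4. Proof of Theorem 3.5

For each schedule in Lemma 3.2, build four independent truncated trees. At each leaf, store a document $\hat p$ minimizing $D(\hat q,\cdot)$. A query walks down every tree, abandoning a walk if the required child is missing. It returns the best stored document that it reaches.

**Correctness.** Let $a$ minimize $D(q,\cdot)$, and take the schedule that Lemma 3.2 gives for $(q,a)$. With probability at least $15/16$, one of its four walks reaches a leaf with
$$W(q,\hat q)\le3(1+\epsilon)\big((1+6\epsilon)C(q,a)+\epsilon\big).$$
If $C(q,a)=0$, the right side is below $1$, so $\hat q=q$ by integrality. Otherwise $C(q,a)\ge1$. In both cases $W(q,\hat q)\le(3+O(\epsilon))C(q,a)$. By admissibility and the choice of $\hat p$,
$$D(q,\hat p)\le W(q,\hat q)+D(\hat q,a)\le2W(q,\hat q)+D(q,a)\le(7+O(\epsilon))D(q,a).$$
Rescaling $\epsilon$ gives the stated factor.

**Complexity.** We have $H=O_\epsilon(m^2)$, and a node has $(2m)^{O_\epsilon(1)}$ messages. Each node can therefore be built in time $\operatorname{poly}(n,m,d)$. Since $m\le2^B$, Lemma 3.4 gives the space and preprocessing bounds.

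A query step computes at most $lH$ distances and $l$ sketches, and reads at most $l+1$ stored exponentials. It never reads $w$. Each tree requires $O(\Lambda)$ steps, and there are $\operatorname{poly}(m,\log(2d\Phi))$ trees. □

## 6. Conclusion

Under SETH, efficient constant-factor Chamfer search on arbitrary data has a threshold at $l\log(em/l)=\Theta(\log n)$. Up to this threshold, neither intrinsic dimension nor asymmetry needs to be bounded. Two questions remain open:

- **The best factor.** At the threshold, the optimal factor in $\ell_1$ lies between $3$ and $7$. We do not know its value.
- **Smaller indices.** Our space is a large polynomial. It would be useful to obtain space $n^{1+\delta}$ with truly sublinear query time throughout the range $B=O(\log n)$.

## A. Proofs of Lemmas 2.3, 2.4 and 3.2

*Proof of Lemma 2.3.* We use random Fourier bits, similar to those of Raginsky & Lazebnik (2009). For the norm $\ell_\tau$ with $\tau\in\{1,2\}$, let $v$ be a Cauchy or Gaussian vector with $\mathbb E\cos\langle v,x\rangle=e^{-\|x\|^\tau}$. One bit is the sign of $\cos(\langle v,x\rangle/\rho+\phi)$, where $\phi$ is uniform in $[0,2\pi)$. By the Fourier series of the triangle wave, two vectors at distance $u\rho$ receive different bits with probability
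$$\psi(u)=\frac12-\frac4{\pi^2}\sum_{i\ge1\text{ odd}}\frac{e^{-(iu)^\tau}}{i^2}.$$
This function is increasing, and $\psi(1+\epsilon)-\psi(1)=\Omega(\epsilon)$. Take $Lb$ independent bits, place the threshold midway between the two means, and apply Hoeffding's inequality. □

*Proof of Lemma 2.4.* The minimum $Z=\min_uE_u/\nu(u)$ is a rate-one exponential independent of $U$, and $U$ has law $\nu$. Given $U=u$ and $Z$, each $E_v$ with $v\ne u$ equals $Z\nu(v)$ plus a rate-one exponential. So $v$ precedes $u$ with probability at most $Z\nu(u)\lambda(v)/\lambda(u)$. Summing over $v$ and averaging over $Z$ gives $\mathbb E[\operatorname{rank}(U)\mid U=u]\le1+\nu(u)/\lambda(u)$. Jensen's inequality finishes the proof. □

*Proof of Lemma 3.2.* Let $\delta_1\ge\dots\ge\delta_l$ be the distances from the vectors of $q$ to $a$, and set $\delta_{l+1}=0$. Let $r\ge1$ be the least power of two that is at least $C(q,a)$. Then $r\le2C(q,a)+1$.

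Set $J(t)=\lceil(1+\epsilon)^i\rceil$, where $i$ is the largest integer with $(1+\epsilon)^i\le(1-\epsilon)t$. With $\chi=(1+\epsilon)/(1-\epsilon)$, we have
$$t/\chi<J(t)<(1-\epsilon)t+1.$$
Let $\rho_t$ be the least number of the form $(\epsilon r/l)(1+\epsilon)^h$, with integer $h\ge0$, that is at least $\delta_{J(t)}$. At most $J(t)-1<(1-\epsilon)t$ query vectors are farther than $\rho_t$ from $a$, so the schedule fits.

At most $\chi i$ indices $t$ have $J(t)\le i$. Therefore
$$\sum_t\delta_{J(t)}\le\sum_i(\delta_i-\delta_{i+1})\chi i=\chi C(q,a).$$
It follows that $\sum_t\rho_t\le\epsilon r+(1+\epsilon)\chi C(q,a)\le(1+6\epsilon)C(q,a)+\epsilon$.

There are $O(\log(2ld\Phi))$ choices of $r$. Given $r$, the schedule is a monotone map from the values of $J$ to the possible exponents $h$. Both sets have size $O(\epsilon^{-1}\log(l/\epsilon))$, so there are $(l/\epsilon)^{O(1/\epsilon)}$ such maps. □

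## B. Proofs of the Lower Bounds

We use two consequences of SETH. Both concern two lists of $N$ Boolean vectors.

- **Orthogonal vectors** (Williams, 2005). For each $\delta'>0$ there is $c$ such that an orthogonal pair across the lists cannot be detected in time $O(N^{2-\delta'})$ in dimension $c\log N$.
- **Closest pair** (Rubinstein, 2018, Theorem 4.1). For each $\delta'>0$ there is $\zeta>0$ such that the closest Hamming pair across the lists cannot be $(1+\zeta)$-approximated in time $O(N^{2-\delta'})$ in dimension $O(\log N)$.

Suppose an index has preprocessing time $n^{A+o(1)}$ and query time $n^{1-\delta+o(1)}$, where $A\ge1\ge\delta$. Split the first list into groups of size $n=\lceil N^{1/(2A)}\rceil$, index each group, and query every index with every vector of the second list. This takes time $N^{2-\delta/(2A)+o(1)}$. The exponent does not depend on $c$ or $\zeta$, so it suffices to give an encoding for each fixed value of these constants.

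### B.1. Proof of Theorem 3.6

Let the Boolean dimension be $d_0=O(\log n)$, and put $b=\max\{1,\lfloor\log(m/l)\rfloor\}$. Then $B\le4lb$, so $d_0/b\le l/2$ for large $n$. Split the coordinates into $\lceil d_0/b\rceil\le l$ blocks of size at most $b$.

There are at most $m$ pairs consisting of a block and a bit pattern on it. If $m\ge2l$, this follows from $2^b\le m/l$. Otherwise $b=1$, and there are $2d_0\le l$ pairs. Represent the pairs by distinct integers.

A query lists its own pattern in each block, padded by repetition to size $l$. A document lists, in each block, all patterns orthogonal to its own. The Chamfer distance is zero exactly when the original vectors are orthogonal, and any finite approximation detects this. □

### B.2. Proof of Theorem 3.7

Fix $\zeta\in(0,1]$ and a small constant $\theta>0$. Equal pairs can be found by sorting. We try each of the $O(\log N)$ remaining values $\rho$ of the closest distance. Let $(v,y^*)$ be a closest pair, at distance $\rho$, and consider the group containing $y^*$. Call $y$ *far* if its distance from $v$ exceeds $(1+\zeta)\rho$. We show that the query for $v$ returns a vector that is not far.

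**Step 1: set containment.** Draw $l$ independent $\ell_1$ sketches $g_1,\dots,g_l$ with radius $\rho$, accuracy $\zeta$ and error $4^{-b}$. Choose the constant $b$ so that $2^l4^{-b\theta l}\le n^{-2}$. The range $\Sigma$ of the sketches has constant size. In the universe $U=[l]\times\Sigma$, define
$$Q(v)=\{(i,g_i(v)):i\in[l]\},\qquad A(y)=\{(i,\sigma):\sigma\approx g_i(y)\}.$$
By a union bound, with probability $1-o(1)$ we have $|Q(v)\setminus A(y^*)|\le\theta l$, and $|Q(v)\cap A(y)|\le\theta l$ for all far $y$ in the group.

We have $l\le|A(y)|\le l|\Sigma|$. It remains to represent $A(y)$ using only $l$ vectors.

**Step 2: lines and points.** Let $R\ge3$ be a large constant. Let $M$ be the least integer with $RM^{R-1}\ge|U|$, so $M=\Theta(l^{1/(R-1)})$. The grid $[M]^R$ has $RM^{R-1}=(1+o(1))|U|$ axis-parallel lines. We use three kinds of vectors in $\{0,1\}^{RM+1}$, a space of dimension $o(\log n)$:

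- A *point* has a one for each of its $R$ (axis, value) pairs.
- A *line* has a one for each of its $R-1$ fixed pairs.
- The *pendant* of a line is that line with an extra one in the last coordinate.

A line is at Hamming distance $1$ from its own points and pendant. By parity, it is at distance at least $3$ from all other points and pendants. Two distinct intersecting lines are at distance $2$.

Inject $U$ into the lines uniformly at random. The query consists of the $l$ lines of $Q(v)$.

For a given $y$, call the lines of $A(y)$ *marked*. They form a uniformly random subset of the lines, of some density $f\ge1/(2|\Sigma|)$. Call a point *full* if all $R$ lines through it are marked. Select each full point independently with probability $2\sqrt R/(Mf^{R-1})$, which is below $1$ for large $n$.

The document for $y$ consists of the selected points, together with the pendant of every marked line that contains no selected point. If this gives more than $l$ vectors, truncate it to any $l$ of them.

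**Step 3: document size.** A point is full with probability at most $f^R$. The expected number of selected points is therefore at most $2\sqrt R\,fM^{R-1}=2|A(y)|/\sqrt R$.

Condition on a given line being marked. Each of its $M$ points is full with probability $(1-o(1))f^{R-1}$. The other lines through two of these points are all distinct, so both points are full with probability at most $f^{2(R-1)}$. By Chebyshev's inequality, the line has at least $Mf^{R-1}/2$ full points with probability $1-o(1)$. It thus needs its pendant with probability at most $e^{-\sqrt R}+o(1)$.

The expected size before truncation is at most
$$l|\Sigma|\big(2/\sqrt R+e^{-\sqrt R}+o(1)\big)\le l/10$$
for a large enough constant $R$. So the document for $y^*$ escapes truncation with probability at least $9/10$.

**Step 4: the gap.** An unmarked line is always at Hamming distance at least $3$ from the document. Hence each far document has $\ell_1$ Chamfer distance at least $3(1-\theta)l$.

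If the document for $y^*$ is not truncated, every marked line is at distance $1$ from it. An unmarked query line meets at least $M$ other lines, and none of them is marked with probability at most $(1-f)^M=o(1/l)$. So with probability $1-o(1)$, all query lines are within distance $3$ of the document. Its Chamfer distance is then at most $(1+2\theta)l$.

In $\ell_2$, the corresponding bounds are $\sqrt3(1-\theta)l$ and $(1+\theta)l$. For small $\theta$, an index with the stated factor therefore returns a vector that is not far, with overall probability above $2/3$. Taking the closest of all returned pairs contradicts the closest pair bound. □

## C. Proof of Theorem 3.8

We use the following result of Indyk (2001). For $n$ points in $\ell_\infty^{d'}$ and a given radius, there is a near neighbor index with approximation $O_\delta(\log\log4d')$, polynomial preprocessing, space $n^{1+\delta}\operatorname{poly}(d',\log n)$ and query time $\operatorname{poly}(d',\log n)$.

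A random linear map embeds $\ell_2^d$ into $\ell_1^{O(d)}$ with constant distortion, with probability at least $0.99$ (Figiel et al., 1977). We may therefore work in $\ell_1$. Assume $\delta\le1/2$ and $n\ge4$. We first treat a fixed $r>0$, under the promise that some $a\in P$ has $C_\kappa(q,a)+C_\kappa(a,q)\le r$.

**The embedding.** Let $M$ be the larger of $m\log n$ and a sufficiently large constant depending on $\delta$. Let $c_\infty$ be Indyk's factor in dimension $M^2$. Set
$$G=(2\kappa)^{c_\infty+1},\qquad J=\lceil\log^2M\rceil,\qquad\theta=\frac\delta{60J},\qquad R=\lceil12\ln n\rceil.$$
Use the scales $s_j=2^jr/m$ for $0\le j<J$. Since $\log G=O_\delta(\log M\log\log M)$, we have $s_{J-1}\ge4Gr/\theta$.

At each scale $s$, draw $R$ independent partitions. Each is a randomly shifted grid of side $s$, whose cells are hashed into $4m$ buckets by a universal hash function. Vectors $x,y$ are separated with probability at most $\|x-y\|/s$. They share a bucket with probability at most $e^{-\|x-y\|/s}+1/(4m)$.

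Each bucket $i$ draws an independent uniform $U_i\in(0,1)$. If a set $p$ has $N_i(p)$ vectors in this bucket, define
$$F_i(p)=\ln\max\Big\{1,\ \frac{\theta sN_i(p)}{rU_i}\Big\}.$$
The map $F$ has $4mJR\le M^2$ coordinates.

**The near document.** Call a bucket *unbalanced* if one of $N_i(q),N_i(a)$ exceeds $2\kappa$ times the other. By the congestion bound, more than half of the vectors on the larger side are then separated from their assigned partners. In one partition, the sum of $\max\{N_i(q),N_i(a)\}$ over unbalanced buckets thus has expectation at most $2r/s$.

Consequently, with probability at least $1-2\theta$, all unbalanced buckets of that partition have $F_i(q)=F_i(a)=0$. Balanced buckets satisfy $|F_i(q)-F_i(a)|\le\ln(2\kappa)$. Hence
$$\Pr\big[\|F(q)-F(a)\|_\infty\le\ln(2\kappa)\big]\ge(1-2\theta)^{JR}\ge e^{-4\theta JR}\ge n^{-\delta}.$$

**Far documents.** Put $\Gamma=\ln(4m)$ and $c'=\Gamma(1+8GJ/\theta)$. Suppose $C(q,p)>c'r$, and let $n_j$ count the vectors of $q$ at distance at least $\Gamma s_j$ from $p$. Some $j$ has $s_jn_j\ge4Gr/\theta$. Otherwise $n_{J-1}=0$, and we would have
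$$C(q,p)\le m\Gamma s_0+\sum_j2\Gamma s_jn_j\le c'r.$$

In a partition at this scale, each of these $n_j$ vectors lies in a bucket missing $p$ with probability at least $1/2$. So with probability at least $1/3$, at least $n_j/4$ of them do. Given this event, the probability that no such bucket has $F_i(q)\ge\ln G$ is at most
$$\exp\big(-\theta s_jn_j/(4rG)\big)\le1/e.$$
Each partition at this scale therefore witnesses $\|F(q)-F(p)\|_\infty\ge\ln G$ with probability at least $1/6$. All $R$ fail with probability at most $n^{-2}$. The same argument applies when $C(p,q)>c'r$.

**The index.** Build Indyk's index on $F(P)$ with radius $\ln(2\kappa)$. Since $c_\infty\ln(2\kappa)<\ln G$, it returns a document with $C(q,p)+C(p,q)\le2c'r$ with probability at least $n^{-\delta}-1/n\ge n^{-\delta}/2$. Use $O(n^\delta)$ independent copies and keep the best answer.

Finally, try all powers of two $r$, from a sufficiently small constant multiple of $1/c'$ up to $O(md\Phi)$. The smallest value handles optimum zero, because nonzero distances between the original sets are at least $1$. We have $c'=(2\kappa)^{O_\delta(\log\log M)}$, and rescaling $\delta$ gives the stated bounds. □
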